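# Counting Queens in Network Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much dependence must a network have before a single edge-private release can disclose all of its edges? Edge differential privacy (DP) limits inference about individual edges when the edges are independent, and one bit of dependence can expose one edge. We determine the cost of exposing every edge, measured as relative entropy from an independent-edge model, and find a dichotomy. If the privacy guarantee implies pure DP, the cost is at least proportional to the number of edges, and we obtain the exact constant for the uniform random graph. Under every other $f$-DP guarantee, including Gaussian DP with an arbitrarily small parameter, the cost does not grow with the network. We determine this bounded cost up to absolute constants for Gaussian and approximate DP. The upper bound holds for sparse networks and is also attained by exchangeable exponential random graph models.

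## 1 Introduction

Edge DP is often said to prevent an adversary from detecting any one edge. Hehir, Niu and Slavković (2025) show that this reading is valid for independent edges and false in general. Their counterexample is an insect hive whose density depends on whether its two queens cooperate, so that a noisy edge count reveals the edge between the queens.

That hive has one exceptional edge, and the rest of the network is spent on encoding it. One might hope that such failures are necessarily scarce. Call a pair of nodes a *queen* if the release lets an adversary test for its edge with both error probabilities at most $\eta$. We ask how far from independence a network must be for **every** pair to be a queen.

The natural guess is a fixed amount of dependence per queen. This is correct for pure DP, and wrong for every $f$-DP guarantee that does not imply pure DP. With $N=\binom n2$ and $L=\log(1/\eta)$, the least relative entropy from $G(n,1/2)$ is as follows, for fixed small $\eta$ and $n\to\infty$.

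| Edge privacy guarantee | Dependence needed for $N$ queens |
|---|---|
| $\varepsilon$-DP | $(1+o(1))\,N\,\mathrm{kl}\big(\eta\,\Vert\,\tfrac1{1+e^\varepsilon}\big)$ |
| $(\varepsilon,\delta)$-DP, small $\delta$ | $\Theta\big(L\log(1/\delta)/\varepsilon\big)$ |
| $\mu$-Gaussian DP, small $\mu$ | $\Theta(L^2/\mu^2)$ |

In the last two rows, the network can be taken to be $G(n,1/2)$ conditioned on an event whose probability does not depend on $n$. Hehir et al. leave open the extension of their inferential guarantees to relaxations of DP. We find that the guarantee for independent edges extends, while its stability under weak dependence does not.

**Related Work.** Inferential guarantees for dependent data are studied by Kifer and Machanavajjhala (2014), Ghosh and Kleinberg (2016), and Hehir et al. (2025). These works bound the loss for one secret under the worst mechanism for that secret. We count the secrets lost in a single release.

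The closest result is due to Rogers, Roth, Smith and Thakkar (2016), building on De (2012). They reconstruct a uniform $N$-bit string by publishing a code syndrome of $O(\varepsilon^{-1}\log(1/\delta)\log N)$ bits and then running an $(\varepsilon,\delta)$-DP decoder. Thus a separation between pure and approximate DP is known. We show that at any fixed error rate, the dependence on $N$ disappears entirely. We also identify all trade-off functions for which this happens, allow nonuniform and sparse models, and prove matching lower bounds.

Our main construction uses the Poisson functional representation of Li and El Gamal (2018). Liu et al. (2024) use inverse powers of its arrival times to compress DP mechanisms, and Bun et al. (2023) use correlated sampling to make private algorithms replicable. Our decoder extends the propose-test-release idea of Dwork and Lei (2009). Our bound for pure DP applies a change of measure to a known property of posteriors under product priors (McGregor et al., 2010; Steinke et al., 2023).

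**Outline.** Section 2 reviews $f$-DP. Section 3 defines the problem and treats pure DP. Section 4 gives a construction for abstract databases and applies it to networks. Section 5 discusses limitations and open questions. Proofs are in the appendix.

**Notation.** We identify a graph $G$ on $[n]$ with its edge set and write $G_e$ for the indicator of the pair $e$. An *independent-edge model* $Q$ has edge probabilities $p_e\in(0,1)$. Relative entropy is $\mathrm{KL}$, its Bernoulli version is $\mathrm{kl}$, and logarithms are natural. We write $P\le KQ$ if $P(x)\le KQ(x)$ for all $x$. In that case $\mathrm{KL}(P\Vert Q)\le\log K$, and $P$ is $Q$ conditioned on a possibly randomized event of probability $1/K$.

## 2 Review of $f$-Differential Privacy

Let $\mathbb D$ be a finite set of databases, connected under a symmetric neighboring relation $\sim$, with path distance $d$. For edge DP, $\mathbb D$ consists of the graphs on $[n]$ and $d(g,g')=|g\triangle g'|$. We write $\mathcal M_x$ for the output law of a mechanism $\mathcal M$ on input $x$. The mechanism is $\varepsilon$-DP, or *purely* private, if $\mathcal M_x\le e^\varepsilon\mathcal M_{x'}$ whenever $x\sim x'$.

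A *symmetric trade-off function* is a convex, continuous, nonincreasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$ and
$$\beta\ge f(\alpha)\iff\alpha\ge f(\beta).\tag{1}$$
Throughout, $f$ is such a function and $\varphi(u)=f(1-u)$.

**Definition 1** (Dong, Roth and Su, 2022). A mechanism $\mathcal M$ is **$f$-DP** if $\mathcal M_{x'}(S)\ge\varphi(\mathcal M_x(S))$ for all $x\sim x'$ and all events $S$.

The property is preserved by post-processing. Only two features of $f$ will matter.

**Definition 2.** The **pure parameter** of $f$ and its **escape time** at level $t>0$ are
$$\varepsilon_f=\lim_{u\downarrow0}\log\frac u{\varphi(u)}\in[0,\infty],\qquad \tau_f(t)=\inf\big\{k\ge0:\varphi^{k+1}(\tfrac12)\le e^{-t}\varphi^k(\tfrac12)\big\},$$
where $\varphi^k$ is the $k$-fold iterate.

By convexity, $\varphi(u)/u$ is nondecreasing. Hence $f$-DP implies $\varepsilon_f$-DP when $\varepsilon_f$ is finite. The escape time counts the database changes needed to make an event so rare that one more change may shrink its probability by a factor $e^t$. It is finite for $t<\varepsilon_f$, because then $\varphi(u)<u$ on $(0,1)$ and the iterates tend to zero.

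*Example 1.* Pure $\varepsilon$-DP has $\varepsilon_f=\varepsilon$. The following relaxations have $\varepsilon_f=\infty$.

- For $(\varepsilon,\delta)$-DP, $\varphi(u)=e^{-\varepsilon}(u-\delta)_+$ on $[0,1/2]$. So $\tau_f(t)\le\lceil\varepsilon^{-1}\log(1/\delta)\rceil$ for all $t$, with asymptotic equality as $\delta\to0$ if $t>\varepsilon$.
- For $\mu$-Gaussian DP, $\varphi^k(1/2)=\Phi(-k\mu)$. The normal hazard rate at $s\ge0$ lies in $[s,s+1]$. So $\tau_f(t)\le\lceil t/\mu^2\rceil$, with asymptotic equality as $\mu\to0$.

Gaussian DP implies zero-concentrated and Rényi DP (Dong et al., 2022), so our constructions also apply to those definitions.

## 3 The Case of Pure Edge Privacy

**Definition 3.** Let $G$ have law $P$, and let $0<\eta<1/2$. A pair $e$ with $0<P(G_e=1)<1$ is an **$\eta$-queen** for $(P,\mathcal M)$ if some test of $G_e=0$ against $G_e=1$ based on $\mathcal M(G)$ has level $\eta$ and power at least $1-\eta$.

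For an independent-edge model $Q$, the **cost of total disclosure** $B(f,\eta;Q)$ is the infimum of $\mathrm{KL}(P\Vert Q)$ over all $P$ for which some $f$-edge DP mechanism makes every pair an $\eta$-queen.

Suppose that $P$ has independent edges. Averaging Definition 1 over the other pairs and applying Jensen's inequality shows that a level-$\alpha$ edge test has power at most $1-f(\alpha)$. There are therefore no queens when $\eta<f(\eta)$. A variant of the insect hive shows that one queen is cheap.

*Example 2.* Condition $Q=G(n,1/2)$ on the event that $\{1,2\}$ is an edge exactly when a majority of the other pairs are edges. The result satisfies $P\le2Q$. The edge count fluctuates on the scale $n$, so releasing it with Laplace noise of scale $1/\varepsilon$ reveals $G_{\{1,2\}}$ with probability tending to one.

Under pure DP, each additional queen requires additional dependence.

**Theorem 4.** *Let $\mathcal M$ be $\varepsilon$-edge DP, let $\eta<q=1/(1+e^\varepsilon)$, and let $\mathcal E$ be the set of $\eta$-queens for $(P,\mathcal M)$. For every independent-edge model $Q$,*
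$$\sum_{e\in\mathcal E}\min(p_e,1-p_e)\le\frac{8(1+e^{\varepsilon/2})^2}{(\sqrt{1-\eta}-\sqrt{e^\varepsilon\eta})^2}\,\mathrm{KL}(P\Vert Q).$$
*For $Q=G(n,1/2)$, we have $|\mathcal E|\,\mathrm{kl}(\eta\Vert q)\le\mathrm{KL}(P\Vert Q)$.*

In particular, a network at bounded relative entropy from $G(n,1/2)$ has boundedly many queens in any $\varepsilon$-edge DP release. Theorem 9 will show that the second bound is asymptotically sharp when every pair is a queen.

## 4 Disclosure through Conditioning

We first work with abstract databases. If the data lie in one of several well-separated sets, a private mechanism should be able to report which one. The difficulty is that a guarantee such as Gaussian DP never lets an output probability fall to zero. Every set must receive some probability at every input, and privacy must hold for unions of these outputs.

Call a finite family of nonempty sets $A_i\subseteq\mathbb D$ **$(t,\kappa)$-isolated** if every $x\in\mathbb D$ has an index $i^*$ with
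$$\sum_{i\ne i^*}e^{-t\,d(x,A_i)}\le\kappa.$$
For $\kappa<1$, such sets are disjoint.

**Lemma 5.** *Suppose $\tau_f(t)<\infty$. Let $\ell\ge0$ be an integer and put*
$$\kappa=\tfrac18(1-e^{-t})\,e^{-5t(\tau_f(t)+\ell+1)}.\tag{2}$$
*For every $(t,\kappa)$-isolated family, there is an $f$-DP mechanism on $\mathbb D$ that outputs $i$ with probability at least $1-e^{-t\ell}/2$ whenever its input is in $A_i$.*

The next theorem finds an isolated family whose total probability does not depend on the size of $\mathbb D$. After a bounded reweighting of the prior, an $f$-DP mechanism can then imitate a $\lambda$-DP mechanism. If $\varepsilon_f=\infty$, the parameter $\lambda$ may be arbitrarily large.

**Theorem 6.** *Let $Q$ be any distribution on $\mathbb D$, and let $W$ be a $\lambda$-DP mechanism with finite range $\mathcal Y$. Define its overlap by*
$$\omega=\sum_{x,x'}Q(x)Q(x')\sum_y\min\{W_x(y),W_{x'}(y)\}.$$
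*Take $t\ge4\lambda$, $\ell$ and $\kappa$ as in Lemma 5, and put $K=30/\sqrt\kappa$. Let $h_1,\dots,h_m:\mathbb D\times\mathcal Y\to[0,1]$, and let $\zeta\in(0,1]$ satisfy $2(m+1)K^2\omega<\zeta^2$.*

*Then there are a distribution $P\le KQ$, a map $c:\mathbb D\to\mathcal Y$, and an $f$-DP mechanism $\mathcal M$ such that:*

1. *for every $x$ in the support of $P$, we have $\mathcal M(x)=c(x)$ with probability at least $1-e^{-t\ell}/2$;*
2. *for every $j$, we have $|\mathbf E_P\,h_j(X,c(X))-\mathbf E_Q\,h_j(X,W(X))|\le\zeta$.*

### 4.1 Edge Privacy under Bounded Dependence

We now take $W$ to be randomized response with a very small flip probability. For $\eta\le1/100$, write
$$L=\log(1/\eta),\qquad K_f(\eta)=\exp\{13L(\tau_f(5L)+2)\}.$$
This constant is finite whenever $\varepsilon_f=\infty$.

**Theorem 7.** *Let $\eta\le1/100$ and $K=K_f(\eta)<\infty$. Let $Q$ be an independent-edge model, put $p_*=\min_e\min(p_e,1-p_e)$, and suppose*
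$$\sum_ep_e(1-p_e)>2\log\frac{16nK}{\eta p_*}.\tag{3}$$
*Then there are a distribution $P\le KQ$ and an $f$-edge DP mechanism for which every pair is an $\eta$-queen. Moreover, $|P(G_e=1)-p_e|\le\eta p_*/8$ for every $e$.*

Condition (3) is mild. For large $n$ it covers $G(n,p)$ with $p\le1/2$ and $n^2p/\log n\to\infty$, including networks of constant average degree.

*Remark 1.* The theorem is nonasymptotic, so we may take $\eta=n^{-3}$. For fixed $\mu\le1$, a $\mu$-Gaussian edge DP release then recovers the whole graph with probability at least $1-1/n$, under a prior at relative entropy $O(\mu^{-2}\log^2n)$ from $G(n,1/2)$.

The product of $L$ and the escape time is also necessary.

**Theorem 8.** *Fix $f$ and $\eta\le1/100$. If $p=p_n\le1/2$ and $Np\to\infty$, then*
$$\liminf_{n\to\infty}B(f,\eta;G(n,p))\ge\frac L{32}\left\lfloor\frac{\tau_f(L/32)}2\right\rfloor-2.$$

Together with Example 1, Theorems 7 and 8 give the last two rows of the table in Section 1, with absolute implied constants. For approximate DP the lower bound requires $L>32\varepsilon$. The same orders hold for every $p\le1/2$ with $n^2p/\log n\to\infty$.

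On the scale of $N$, the cost can be found exactly. It depends on $f$ only through the pure parameter.

**Theorem 9.** *Let $\varepsilon_f\in(0,\infty]$, $q=1/(1+e^{\varepsilon_f})$ and $0<\eta<1/2$. Then*
$$\lim_{n\to\infty}\frac{B(f,\eta;G(n,1/2))}N=\begin{cases}\mathrm{kl}(\eta\Vert q),&\eta<q,\\0,&\eta\ge q.\end{cases}$$

Suppose, then, that the network is known only to be within $o(n^2)$ nats of the uniform model. The error rate that $f$-DP can promise for even one unspecified edge is exactly the rate promised by $\varepsilon_f$-DP, however strong $f$ is away from its endpoints.

### 4.2 Application to Exchangeable Exponential Random Graph Models

The queens of Example 2 have a special role in the model. No such role is needed: total disclosure occurs in an exponential random graph model (ERGM) that treats all nodes alike.

**Theorem 10.** *Fix $\eta\le1/100$ with $K=K_f(\eta)<\infty$, and suppose $np(1-p)\ge7\log n$. For all large $n$, there is a graph statistic $u$, invariant under relabeling and with values in $[0,1]$, with the following property. Under the ERGM*
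$$P(g)\propto\exp\Big\{|g|\log\frac p{1-p}+u(g)\log\frac{8K}\eta\Big\},$$
*some $f$-edge DP mechanism makes every pair an $\eta$-queen. Furthermore, $P\le K\cdot G(n,p)$.*

The added term changes the log-likelihood of the entire network by a bounded amount. Take $p=1/2$ and $\eta<1/(1+e^\varepsilon)$. This one model has $N$ queens under a suitable Gaussian DP release, while Theorem 4 allows it only $O(1)$ queens under any $\varepsilon$-edge DP release.

## 5 Discussion and Open Questions

For pure edge DP, approximate independence justifies the edge-level interpretation for most edges. For the usual relaxations, even a likelihood ratio that stays bounded as the network grows can leave no edge protected.

These are statements about what the definitions guarantee. Our mechanisms are designed for the prior, our priors are not fitted models, and $K_f(\eta)$ is large. We do not give an attack on a standard Gaussian-noise release.

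**Constants and Computation.** Theorems 7 and 8 leave the leading constant of the bounded cost undetermined. Our decoders also search exponentially large families, and we do not know whether bounded cost is possible with a polynomial-time mechanism.

**Node Privacy.** Randomized response that is $\lambda$-edge DP is $(n-1)\lambda$-node DP. Running the proof of Theorem 7 with node neighbors and $t=5nL$ shows that $O(n)$ nats suffice for total disclosure from $G(n,1/2)$ under fixed $(\varepsilon,\delta)$-node DP. Pure node DP requires order $n^2$ by Theorem 4. We have not determined the cost under Gaussian node DP.

**Local Privacy.** Our decoders inspect the whole graph. It would be useful to know whether local versions of the relaxed definitions retain a bound like Theorem 4.

## Appendix: Proofs

Given a test for each pair, let $\hat G$ be the graph of pairs whose tests reject. It is a post-processing of the release and has the same privacy guarantee.

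### Proof of Theorem 4

Assume $b=\mathrm{KL}(P\Vert Q)<\infty$, and use arbitrary tests outside $\mathcal E$. Extend $P$ and $Q$ to joint laws of $(G,\hat G)$ using the same mechanism and tests. Their relative entropy is still $b$.

Let $I_e$ be the interval of probabilities whose odds are within a factor $e^\varepsilon$ of $p_e/(1-p_e)$. By Bayes' rule, the $Q$-probability of $G_e=1$ given $\hat G$ and all other pairs lies in $I_e$. Order the pairs. By averaging, $Q(G_e=1\mid\hat G,G_{<e})\in I_e$ as well. The chain rule gives
$$b\ge\sum_e\mathbf E_P\,\mathrm{kl}\big(P(G_e=1\mid\hat G,G_{<e})\,\Vert\,Q(G_e=1\mid\hat G,G_{<e})\big).$$
Condition the $e$th term on $\hat G_e$ and use the joint convexity of $\mathrm{kl}$. This yields
$$b\ge\sum_e\mathrm{KL}(P_e\Vert R_e),\tag{4}$$
where $P_e$ is the $P$-law of $(G_e,\hat G_e)$. The law $R_e$ has the same second marginal, and its conditional probability of $G_e=1$ given $\hat G_e$ lies in $I_e$.

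If all $p_e=1/2$, then $I_e=[q,1-q]$. For $e\in\mathcal E$, the event $G_e\ne\hat G_e$ has probability at least $q$ under $R_e$ and at most $\eta$ under $P_e$. Data processing in (4) proves the second claim.

In general, put
$$\gamma_e^2=\mathrm{KL}(P_e\Vert R_e)+\mathrm{kl}(P(G_e=1)\Vert p_e).$$
Since $Q$ is a product measure, $\sum_e\gamma_e^2\le2b$. Fix $e\in\mathcal E$ with $p=p_e\le1/2$; the other case follows by exchanging zeros and ones. Applying $\mathrm{KL}(a\Vert a')\ge\sum_i(\sqrt{a_i}-\sqrt{a'_i})^2$ to both terms of $\gamma_e^2$ gives
$$\sqrt{R_e(1,1)}\ge\sqrt{(1-\eta)p}-2\gamma_e,\qquad\sqrt{R_e(0,1)}\le\sqrt{\eta(1-p)}+2\gamma_e.$$
We also have $R_e(1,1)\le e^\varepsilon\frac p{1-p}R_e(0,1)$. Therefore
$$\sqrt p\,\big(\sqrt{1-\eta}-\sqrt{e^\varepsilon\eta}\big)\le2(1+e^{\varepsilon/2})\gamma_e.$$
Square and sum over $\mathcal E$. ∎

### Proof of Lemma 5

*A sequence of output probabilities.* Write $\tau=\tau_f(t)$ and $R=\tau+\ell+1$. Let $\psi(u)=\max\{\varphi(u),e^{-t}u\}$ and $a_k=\psi^k(1/2)$, so that $a_k\ge e^{-tk}/2$.

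By the definition of $\tau$, we have $a_k=\varphi^k(1/2)$ for $k\le\tau$, and
$$\varphi(u)\le e^{-t}u\qquad\text{for }u\le a_\tau.\tag{5}$$
Hence $a_{k+1}=e^{-t}a_k$ for $k\ge\tau$.

Put $\xi=(1-e^{-t})a_R/4$, and note that $\kappa\le\xi e^{-4tR}$. The function $u-\psi(u)$ is concave, equals $4\xi$ at $a_R$, and is nonnegative at $1$. It is therefore at least $2\xi$ on $[a_R,1/2]$. So consecutive terms of
$$1-a_R>\dots>1-a_1>\tfrac12>a_1>\dots>a_R$$
differ by at least $2\xi$. Each term is at least $\varphi$ of its predecessor. This is immediate in the second half, and follows from (1) in the first half.

Insert the midpoint of each consecutive pair, obtaining $v_{-1}>v_0>\dots>v_J$ with $J=4R-1$. Consecutive terms now differ by at least $\xi$, and convexity gives
$$\varphi(v_{j-1})\le v_{j+1}\qquad(0\le j<J).$$
Also $v_0\ge1-a_{R-1}\ge1-e^{-t\ell}/2$ and $v_{J-1}\le a_\tau$. Continue the sequence by $v_j=v_Je^{-t(j-J)}$ for $j>J$.

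*The mechanism.* On input $x$, output $i$ with probability $v_{d(x,A_i)}$, and otherwise output $\bot$. Isolation forces $d(x,A_i)>J$ for $i\ne i^*$, so these indices have total probability at most $e^{tJ}\kappa\le\xi$. Since $v_0+\xi\le v_{-1}\le1$, the mechanism is well defined. It has the stated accuracy.

*Privacy.* Let $x\sim x'$, and first suppose $\bot\notin S$. If $i^*\in S$ and $j=d(x,A_{i^*})<J$, then $\mathcal M_x(S)\le v_j+\xi\le v_{j-1}$. Hence
$$\mathcal M_{x'}(S)\ge v_{j+1}\ge\varphi(\mathcal M_x(S)).$$
Otherwise, every $i\in S$ has $d(x,A_i)\ge J$. Then $\mathcal M_x(S)\le v_J+\xi\le a_\tau$ and $\mathcal M_{x'}(S)\ge e^{-t}\mathcal M_x(S)$, so (5) gives the required inequality.

If $\bot\in S$, apply what we have proved to $S^c$ with $x$ and $x'$ exchanged. This gives $\mathcal M_x(S^c)\ge f(\mathcal M_{x'}(S))$. By (1), it is equivalent to $\mathcal M_{x'}(S)\ge\varphi(\mathcal M_x(S))$. ∎

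### Proof of Theorem 6

We use two facts about a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ (Last and Penrose, 2017, Chapters 4 and 18). For nonnegative $H$ and bounded $F$, the Mecke equation and the Poincaré inequality state that
$$\mathbf E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int\mathbf EH(z,\Pi)\,d\nu(z),\qquad\operatorname{Var}F(\Pi)\le\int\mathbf E\big(F(\Pi+\delta_z)-F(\Pi)\big)^2d\nu(z).$$

Discard outputs that $W$ never produces. Pure DP and connectedness then give $W_x(y)>0$ for all $x,y$. Let $\{(y_i,T_i)\}$ be a Poisson process on $\mathcal Y\times(0,\infty)$ whose intensity is counting measure times Lebesgue measure. Define
$$U_i(x)=\frac{T_i}{W_x(y_i)},\qquad\chi_i(x)=1\{U_i(x)\le\sqrt\kappa\}\Big(1-\sum_{j\ne i}U_j(x)^{-2}\Big)_+,$$
and let $A_i=\{\chi_i>0\}$. Almost surely, only finitely many $A_i$ are nonempty.

*Isolation.* Fix $x$. In each nonempty $A_j$, choose a point $x_j$ nearest to $x$, and let $i$ minimize $d(x,x_i)$. For $j\ne i$ we have $d(x_i,x_j)\le2d(x,A_j)$. Privacy of $W$ gives
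$$U_j(x_i)\le e^{2\lambda d(x,A_j)}U_j(x_j)\le e^{2\lambda d(x,A_j)}\sqrt\kappa.$$
Since $\chi_i(x_i)>0$ and $t\ge4\lambda$,
$$\sum_{j\ne i}e^{-t\,d(x,A_j)}\le\kappa\sum_{j\ne i}U_j(x_i)^{-2}<\kappa.$$
So the nonempty $A_i$ are $(t,\kappa)$-isolated. In particular, they are disjoint and $\chi=\sum_i\chi_i\le1$.

*Means.* For $h:\mathbb D\times\mathcal Y\to[0,1]$, set
$$F_h=\sum_xQ(x)\sum_i\chi_i(x)h(x,y_i).$$
For each $x$, the $U_j(x)$ form a unit-rate Poisson process on $(0,\infty)$. Thus, writing $Z_x=\sum_jU_j(x)^{-2}$, the number $c_0=\mathbf E(1-Z_x)_+$ does not depend on $x$.

With probability $e^{-2}$ there is no point in $(0,2]$, and the conditional mean of $Z_x$ is then $1/2$. Hence $c_0\ge e^{-2}/2>1/15$. The Mecke equation gives
$$\mathbf EF_h=c_0\sqrt\kappa\;\mathbf E_Q\,h(X,W(X)),\qquad\text{where }c_0\sqrt\kappa\ge2/K.$$

*Variances.* Add a point $(y,T)$ and put $u=T/W_x(y)$. The inner sum defining $F_h$ at $x$ lies in $[0,1]$ both before and after the addition. If $u>1$, the new point contributes no term of its own, and the only term that can be nonzero changes by at most $u^{-2}$. So the inner sum changes by at most $\theta(u)=\min(1,u^{-2})$.

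For $a,a'>0$,
$$\int_0^\infty\theta(T/a)\,\theta(T/a')\,dT\le2\min(a,a').$$
Expanding the square in the Poincaré inequality therefore gives $\operatorname{Var}F_h\le2\omega$.

*Choosing a realization.* Include the constant function $h_0=1$. By Chebyshev's inequality and a union bound,
$$\Big|\frac{F_{h_j}}{c_0\sqrt\kappa}-\mathbf E_Q\,h_j(X,W(X))\Big|\le\frac\zeta2\qquad(0\le j\le m)\tag{6}$$
holds except with probability at most $2(m+1)K^2\omega/\zeta^2<1$. Fix a realization satisfying (6).

Let $P=\chi Q/F_{h_0}$, and let $c=y_i$ on $A_i$, with $c$ arbitrary elsewhere. Since $F_{h_0}\ge1/K$, we have $P\le KQ$. The number $\mathbf E_P\,h_j(X,c(X))=F_{h_j}/F_{h_0}$ lies in $[0,1]$. By (6) for $j=0$, it is within $\zeta/2$ of $F_{h_j}/(c_0\sqrt\kappa)$. This proves the second assertion. For the first, apply Lemma 5, replacing the output $i$ by $y_i$ and $\bot$ by any fixed element of $\mathcal Y$. ∎

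### Proof of Theorem 7

Let $W$ flip each pair independently with probability $\eta/2$. It is $\lambda$-edge DP with $\lambda=L+\log2$, and $4\lambda\le5L$.

Take $t=5L$ and $\ell=1$, and write $\tau=\tau_f(5L)$. The constant in Theorem 6 satisfies
$$30/\sqrt\kappa\le90\,e^{12.5L(\tau+2)}\le K_f(\eta),$$
and the mechanism fails with probability at most $\eta^5/2$.

Since $2\sqrt{(\eta/2)(1-\eta/2)}\le1/2$, we have
$$\sum_y\sqrt{W_g(y)W_{g'}(y)}\le2^{-d(g,g')}.\tag{7}$$
Averaging over independent $g,g'$ drawn from $Q$ gives
$$\omega\le\prod_e\big(1-p_e(1-p_e)\big)\le\exp\Big\{-\sum_ep_e(1-p_e)\Big\}.$$

Take $\zeta=\eta p_*/8$. For the functions $h_j$, use the $3N$ indicators of $\{g_e=1\}$, $\{g_e=1,y_e=0\}$ and $\{g_e=0,y_e=1\}$. Because $2(3N+1)\le4n^2$, condition (3) implies the hypothesis of Theorem 6. The claim about marginals follows directly. Moreover,
$$P\big(c(G)_e=0\mid G_e=1\big)\le\frac{\eta p_e/2+\zeta}{p_e-\zeta}\le\frac{3\eta}4,$$
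and the same bound holds with zero and one exchanged. The test that reads coordinate $e$ of the release has both errors at most $3\eta/4+\eta^5/2\le\eta$. ∎

### Proof of Theorem 8

Fix an integer $k\ge1$ with $2k\le\tau_f(L/32)$; if there is none, the claim is trivial. By Definition 2,
$$\varphi^{2k}(1/2)\ge\tfrac12e^{-kL/16}.\tag{8}$$
Write $Q=G(n,p)$. Suppose that, for a constant $b$ and infinitely many $n$, every pair is a queen under some $P$ with $\mathrm{KL}(P\Vert Q)\le b$. It suffices to prove $b\ge kL/32-2$.

Let $\Delta=|G|/(Np)-1$. For each fixed $s>0$, the variational formula for relative entropy gives
$$s\,\mathbf E_P|\Delta|\le b+\log\mathbf E_Q(e^{s\Delta}+e^{-s\Delta})=b+\log2+o(1).$$
Hence $\mathbf E_P|\Delta|\to0$, and $\mathcal T=\{|\Delta|\le0.01\}$ has $P$-probability tending to one. On $\mathcal T$ there are at least $0.99Np$ edges and $0.99N(1-p)$ non-edges. Summing the error bounds of the tests gives
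$$\mathbf E_P|G\setminus\hat G|\le(1+o(1))\eta Np,\qquad\mathbf E_P|\hat G\setminus G|\le(1+o(1))\eta N(1-p).$$

Given $G\in\mathcal T$, independently choose a uniform set $E^-$ of $k$ edges and a uniform set $E^+$ of $k$ non-edges. Off $\mathcal T$, let both sets be empty. Define
$$S=\{y:\ |y\setminus G|\le5\eta N(1-p),\ \ |y\cap E^-|\ge k/2\}.$$
Markov's inequality gives $P(\hat G\notin S)\le1/5+2\eta/0.99+o(1)<1/4$. Let $\mathcal B$ be the set of triples $(G,E^-,E^+)$ for which $\hat G\in S$ has conditional probability at least $1/2$. Then $P(\mathcal B)\ge1/2$, and $G\in\mathcal T$ on $\mathcal B$.

We now bound $Q(\mathcal B)$. Draw $G$ from $Q$, form $G'=(G\setminus E^-)\cup E^+$, and run the mechanism and tests on $G'$ to obtain $\hat G'$. Applying Definition 1 along a path of length $2k$ shows that
$$\mathbf P(\hat G'\in S)\ge Q(\mathcal B)\,\varphi^{2k}(1/2).$$

The exchange is reversible, and it preserves the edge count and hence the $Q$-probability of the graph. So, given $G'\in\mathcal T$ and $\hat G'$, the set $E^-$ is a uniform set of $k$ non-edges of $G'$.

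If $\hat G'\in S$, then for large $n$,
$$|\hat G'\setminus G'|\le5\eta N(1-p)+k\le6\eta(N-|G'|).$$
For any $(G',\hat G')$ satisfying this inequality, a union bound shows that $\hat G'$ contains at least half of $E^-$ with probability at most $2^k(6\eta)^{k/2}$. This is at most $e^{-kL/8}$, since $24\eta\le\eta^{1/4}$.

With (8), we obtain $Q(\mathcal B)\le2e^{-kL/16}$. Data processing now gives
$$b\ge P(\mathcal B)\log\frac1{Q(\mathcal B)}-\log2\ge\frac{kL}{32}-2.\qquad∎$$

### Proof of Theorem 9

The lower bound follows from Theorem 4. For the upper bound, fix $0<\rho<\eta$ and $0<s<t<\varepsilon_f$ with $s\le\log\frac{1-\rho}\rho$. We show that
$$B(f,\eta;G(n,1/2))\le N\,\mathrm{kl}\big(\rho\,\Vert\,\tfrac1{1+e^s}\big)+o(N).\tag{9}$$
This suffices. If $\eta>q$, choose $\rho\in(q,\eta)$ and $s=\log\frac{1-\rho}\rho$. Otherwise, let $\rho\uparrow\eta$ and $s\uparrow\varepsilon_f$.

Put $r=\lfloor\rho N\rfloor$. For a uniform random graph $Y$ and any fixed $g$,
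$$H:=\mathbf Ee^{-s(d(g,Y)-r)}=e^{sr}\Big(\frac{1+e^{-s}}2\Big)^N.$$
The function $s\mapsto s\rho+\log\frac{1+e^{-s}}2$ vanishes at zero and strictly decreases up to $\log\frac{1-\rho}\rho$. So $H$ is exponentially small in $N$.

Let $m=\lfloor e^{-s\sqrt N}/(NH)\rfloor$. Draw independent uniform graphs $Y_1,\dots,Y_m$, and let $Y_{m+i}$ be the complement of $Y_i$. Define
$$A_i=\{g:\ d(g,Y_i)=r,\ \ d(g,Y_j)>r+\sqrt N\text{ for all }j\ne i\}.$$

Given $Y_i$, a graph at distance $r$ from it is at distance $N-r>r+\sqrt N$ from its complement. By Markov's inequality, the other centers exclude that graph from $A_i$ with probability at most $2mHe^{s\sqrt N}\le2/N$. Hence, with probability at least $1/2$,
$$\sum_i|A_i|\ge(1-4/N)\,2m\binom Nr.\tag{10}$$

For fixed $g$, the variables $e^{-s(d(g,Y_i)-r)_+}$ with $i\le m$ are independent, lie in $[0,1]$, and have total mean at most $1$. Their sum exceeds $2N$ with probability at most $\exp(e-1-2N)$. A union bound over all $2^N$ graphs shows that, with probability $1-o(1)$,
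$$\sum_{i\le2m}e^{-s(d(g,Y_i)-r)_+}\le4N\quad\text{for every }g.\tag{11}$$

Fix centers satisfying (10) and (11). Distinct nonempty $A_i$ are more than $\sqrt N$ apart, so any $g$ is within $\sqrt N/2$ of at most one of them. Since $d(g,A_i)\ge(d(g,Y_i)-r)_+$, these sets are $(t,\,4Ne^{-(t-s)\sqrt N/2})$-isolated. For large $n$, Lemma 5 with a suitable fixed $\ell$ identifies $i$ with failure probability at most $(\eta-\rho)/2$.

Let $P$ be uniform on $\bigcup_iA_i$, and let $c=Y_i$ on $A_i$. For each pair $e$, exactly a fraction $r/N$ of a sphere of radius $r$ disagrees with its center at $e$. By (10),
$$P(c(G)_e\ne G_e)\le\frac\rho{1-4/N}.$$
Complementation preserves $P$ and commutes with $c$, so both conditional error probabilities obey this bound. Thus every pair is an $\eta$-queen for large $n$. Finally,
$$\mathrm{KL}(P\Vert G(n,1/2))=N\log2+\log H-\log\binom Nr+o(N),$$
which gives (9) by Stirling's formula. ∎

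### Proof of Theorem 10

Let $Q=G(n,p)$, and take $W,t,\ell,\kappa$ from the proof of Theorem 7. Call $(g,y)$ *good* if
$$|g|\ge\tfrac12Np,\qquad N-|g|\ge\tfrac12N(1-p),\qquad|g\setminus y|\le\tfrac{2\eta}3|g|,\qquad|y\setminus g|\le\tfrac{2\eta}3(N-|g|).$$
For $G$ drawn from $Q$ and $Y=W(G)$, the pair $(G,Y)$ is good with probability tending to one.

We symmetrize the construction in Theorem 6. Divide the Poisson intensity by $n!$, and replace each point $(y,T)$ by the $n!$ points $(\pi y,T)$, where $\pi$ ranges over node permutations. Define $\chi_i$ as before, and multiply it by the indicator that $(g,y_i)$ is good. The isolation argument is deterministic and still applies. Now $\chi$ is invariant under relabeling, and $c$ commutes with relabeling on $\{\chi>0\}$.

*Total mass.* The Mecke equation gives
$$\mathbf E\sum_gQ(g)\chi(g)=\mathbf E\Big[1\{(G,Y)\text{ good}\}\int_0^{\sqrt\kappa}(1-v^{-2}\Lambda-Z_G)_+\,dv\Big].\tag{12}$$
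Here $Z_G$ is computed from an independent copy of the symmetrized process, and
$$\Lambda=\sum_{\pi\ne\mathrm{id}}\Big(\frac{W_G(\pi Y)}{W_G(Y)}\Big)^2.$$

For each $g$, the mean measure of the points $U_i(g)$ is still Lebesgue measure. The original points that produce some $U_i(g)\le2$ therefore have total intensity at most $2$. Conditional on their absence, $Z_g$ has mean at most $1/2$. Thus $\mathbf E(1-Z_g)_+\ge e^{-2}/2$.

We claim that $\Lambda\to0$ in probability. Subadditivity of the fourth root, the identity $W_G(\pi y)=W_{\pi^{-1}G}(y)$, and (7) give
$$\mathbf E\Lambda^{1/4}\le\sum_{\pi\ne\mathrm{id}}\mathbf E\,2^{-d(G,\pi G)}.$$
A permutation moving $s$ nodes moves at least $s(n-2)/2$ pairs. Its cycles on these pairs contain at least $s(n-2)/6$ disjoint couples $\{e,\pi e\}$. The two edge indicators in a couple differ with probability $2p(1-p)$, independently across couples. Hence
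$$\mathbf E\Lambda^{1/4}\le\sum_{s\ge2}n^se^{-p(1-p)s(n-2)/6}\to0.$$

For large $n$, the right side of (12) therefore exceeds $\sqrt\kappa/15\ge1/K$. Choose a realization of total mass at least $1/K$, and normalize $\chi Q$ to obtain an exchangeable law $P_0\le KQ$.

*Errors.* The joint law of $(G,c(G))$ under $P_0$ is exchangeable and supported on good pairs. Consequently $P_0(G_e=1)\ge p/2$, and
$$P_0\big(c(G)_e=0\mid G_e=1\big)=\frac{\mathbf E_{P_0}|G\setminus c(G)|}{\mathbf E_{P_0}|G|}\le\frac{2\eta}3.$$
The corresponding statements hold for non-edges.

Put $P=(1-\eta/8)P_0+(\eta/8)Q$. Conditional on either value of $G_e$, the second component has weight at most $\eta/4$. The mechanism of Lemma 5 thus yields tests with both errors at most $2\eta/3+\eta^5/2+\eta/4\le\eta$.

Finally, $\eta/8\le P/Q\le K$. The statistic
$$u(g)=\frac{\log\big(8P(g)/(\eta Q(g))\big)}{\log(8K/\eta)}$$
is invariant under relabeling, lies in $[0,1]$, and gives the stated ERGM. ∎
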